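\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lt}{\widetilde{\mathcal{L}}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\tr}{^{T}}
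\newcommand{\hf}{\frac12}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Exact solution of the Marker-and-Cell Stokes--Darcy system on two
squares in a linear expected number of arithmetic operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many arithmetic operations are needed to solve exactly the double
saddle-point system given by the Marker-and-Cell (MAC) scheme for the
Stokes--Darcy equations with constant coefficients. No-slip walls prevent
separation of variables, and the classical direct methods use of the order of
$N^{3/2}$ operations for $N$ unknowns in the plane. We prove that
$\Oh(N)$ operations suffice for the standard problem on two squares, whatever
the viscosity, the permeability and the slip coefficient. The algorithm is
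randomized: its output is always exact, and the bound is on its expected
cost. The bound extends to nonsingular MAC systems on a bounded number of
rectangles that fill a fixed fraction of an arbitrary $n\times n$
tensor-product grid. The proof rests on a higher-order displacement structure
of the capacitance matrix and on a subquadratic algorithm for matrices with
that structure. For nonsingular systems on fixed Lipschitz domains with
uniform grids we give a deterministic algorithm whose cost is, up to
logarithmic factors, $N$ in two dimensions and $N^{4/3}$ in three. It applies
to every constant-coefficient stencil whose symbol is not identically
singular. All bounds count exact real operations; we make no claim of
stability in floating-point arithmetic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A viscous fluid in contact with a saturated porous medium is commonly modelled
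by the Stokes equations on one side of an interface and Darcy's law on the
other; see \cite{DQ} for a survey. A standard discretization is the staggered
Marker-and-Cell (MAC) scheme \cite{HW}, which was adapted to the coupled
problem by Shiue, Ong and Lai \cite{SOL} and to non-uniform grids by Rui and
Sun \cite{RS}. On two unit squares with mesh size $1/n$ it gives a
nonsymmetric indefinite matrix
\begin{equation}\label{eq:K}
  \K=\begin{bmatrix} A_d & G\tr & 0\\ G & -A_s & B\tr\\ 0 & B & 0\end{bmatrix}
  \in\R^{N\times N},\qquad N=4n^2-n ,
\end{equation}
with Schur complements $\Sc_1=A_s+GA_d^{-1}G\tr$ and $\Sc_2=B\Sc_1^{-1}B\tr$.

Much work has gone into solvers whose cost per unknown depends neither on the
mesh nor on the physical parameters. Greif and He \cite{GH} and Greif
\cite{Greif} precondition \eqref{eq:K} by approximating both Schur
complements. Parameter-robust preconditioners for other discretizations are
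analysed in \cite{BKKM,BHW,HKLR}. The present paper was prompted by that of
Chao and Li \cite{CL}, who dispense with $\Sc_2$ and factorize an
approximation of $\Sc_1+\alpha^{-1}B\tr B$ instead. On their finest grid the
setup, which consists of sparse factorizations, takes most of the time. They
ask how this bottleneck can be removed, and they name non-uniform grids and
three dimensions as further open directions.

All of these methods start from the premise that an exact solve is too
expensive. For the Poisson equation on a square that premise is false:
separation of variables gives the exact solution in $\Oh(N\log N)$ operations
\cite{Hockney}, and the marching algorithm of Bank and Rose \cite{BR} gives it
in $\Oh(N)$. With no-slip conditions on two adjacent walls, however, the
variables do not separate. Nested dissection \cite{George} then costs
$\Oh(N^{3/2})$, an order that no ordering of the elimination on a square grid
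can improve \cite{HMR}. The capacitance matrix method \cite{BDGG,BD} leads to a
dense system of order $\sqrt N$ and has the same cost. If $s\times s$ matrices
are multiplied in $\Oh(s^\omega)$ operations, both bounds fall to
$\Oh(N^{\omega/2})$ \cite{LRT,AY}, and the corresponding bound in three
dimensions is $\Oh(N^{2\omega/3})$. We know of no better bound for an exact
solve, even for the Stokes problem or the clamped plate on a single square.
The faster methods of \cite{PW,Bjorstad,YX} iterate on the boundary until a
tolerance is met.

We show that the exact solution of a system with the matrix \eqref{eq:K} can
be computed in an expected number of
\[
  \Oh(N)
\]
arithmetic operations, with a constant that is independent of all the physical
parameters (Corollary~\ref{cor:model}). This order is optimal, because there
are $N$ numbers to compute. The same bound holds for $\Sc_1$, $\Sc_2$ and
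$\Sc_1+\alpha^{-1}B\tr B$ whenever these are defined and nonsingular. The
underlying result, Theorem~\ref{thm:main}, gives the bound $\Oh(n^2)$ for
nonsingular systems on a bounded number of rectangles in any $n\times n$
tensor-product grid, with boundary and interface conditions whose coefficients
are constant along each side. If the flow is driven by boundary data alone,
the values on the interface cost only $\Oh(n^{1.82})$ operations, which is
asymptotically fewer than the number of grid cells. For curved boundaries that
satisfy a covering condition, and for arbitrary local boundary equations,
Theorem~\ref{thm:thin} gives a deterministic algorithm with cost
$n^{2d-2}\log^{\Oh(1)}n$ in $d$ dimensions. Up to logarithms, this is what
nested dissection would cost if $\omega$ were $2$. That theorem covers all
constant-coefficient stencils whose symbol is not identically singular, and in
particular nonsingular two-level Toeplitz matrices of bounded bandwidths.

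The proof has three steps. First, the problem is reduced to a capacitance
system on the boundary, whose matrix can be applied exactly in time nearly
linear in its order (Lemma~\ref{lem:march}). The reduction is classical
\cite{BDGG}, as is its combination with conjugate gradients \cite{PW}.
Advancing a recurrence by many steps with one polynomial product is the idea
behind the stencil algorithms of Ahmad et al.\ \cite{Ahmad}. Second, we show
that the capacitance matrix has a hidden structure (Theorem~\ref{thm:disp}).
In the stationary case, a displacement operator in the sense of \cite{KKM}
maps it to a matrix of bounded rank when applied \emph{twice}. The known
superfast solvers require bounded rank after one application. Third, we solve
systems with this weaker structure in subquadratic time
(Theorem~\ref{thm:struct}). Here we use the block Krylov scheme with random
diagonal scaling of Eberly et al.\ \cite{EGGSV}, and the idea of Villard
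\cite{Villard}, developed further in \cite{KPSV}, that projections of the
powers of a structured matrix can be cheaper than the Krylov vectors
themselves. The new ingredient is the integral identity \eqref{eq:key}, which
provides these projections when the displacement structure is of higher order.

Like the theorem of Bank and Rose, these are results on arithmetic complexity.
The algorithms are not suitable for floating-point computation as they stand
(Remark~\ref{rem:stability}), and we report no experiments.

Section~\ref{sec:model} states the equations, and Section~\ref{sec:disc}
describes the discretization and the class of systems that we treat. The
reduction to the boundary and the deterministic algorithm are in
Section~\ref{sec:reduction}. Section~\ref{sec:disp} contains the displacement
analysis, Section~\ref{sec:solver} assembles the linear-cost solver, and
Section~\ref{sec:conclusions} lists what remains open.

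\section{The Stokes--Darcy problem}
\label{sec:model}

The fluid occupies $\Omega_s$, the porous medium occupies $\Omega_d$, and
$\Gamma$ is their common boundary. The velocity $\bu$, the pressure $p$ and
the Darcy potential $\phi$ satisfy
\[
  \sigma\bu-\nu\Delta\bu+\nabla p=\mathbf f^s,\quad \nabla\cdot\bu=0
  \quad\text{in }\Omega_s,\qquad\quad
  -\kappa\Delta\phi=f^d\quad\text{in }\Omega_d ,
\]
with constants $\nu,\kappa>0$ and $\sigma\ge0$. The stationary problem has
$\sigma=0$, and an implicit time step for the fluid has $\sigma>0$. In the
plane, with $\bu=(u,v)$ and the fluid above a horizontal interface, the
coupling conditions are
\[
  v=-\kappa\,\partial_y\phi,\qquad
  p-\phi=2\nu\,\partial_yv,\qquad
  \alpha_{\mathrm{BJ}}\,u=\nu(\partial_yu+\partial_xv)
  \qquad\text{on }\Gamma ,
\]
where $\alpha_{\mathrm{BJ}}>0$ is the Beavers--Joseph--Saffman coefficient.
Both $\bu$ and $\phi$ are prescribed on the outer boundary. By the \emph{model
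problem} we mean the case $\sigma=0$, $\Omega_s=(0,1)^2$,
$\Omega_d=(0,1)\times(-1,0)$ of \cite{GH,CL}.

\section{The MAC discretization and the algebraic system}
\label{sec:disc}

\subsection{The model system}

Let $h=1/n$. The unknowns $p$ and $\phi$ are placed at cell centres, $u$ at
midpoints of vertical edges and $v$ at midpoints of horizontal edges,
including those on $\Gamma$. The matrix \eqref{eq:K} acts on
$(\phi_h,-\bu_h,p_h)$. Its blocks $A_d$ and $A_s$ are built from five-point
Laplacians, with linear extrapolation for the ghost values at the walls. Put
$\gamma=2\nu/(2\nu+h\alpha_{\mathrm{BJ}})\in(0,1)$. After the ghost values at
$\Gamma$ have been eliminated, the three families of equations along the
interface have the left-hand sides \cite{SOL,GH,CL}
\begin{subequations}\label{eq:rows}
\begin{align}
 &\frac{\kappa}{h^2}\big(3\phi_{i+\hf,-\hf}-\phi_{i-\hf,-\hf}
   -\phi_{i+\frac32,-\hf}-\phi_{i+\hf,-\frac32}\big)+\frac1h\,v_{i+\hf,0},\\
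 &\frac{2\nu}{h^2}\big(v_{i+\hf,0}-v_{i+\hf,1}\big)
   +\frac1h\big(p_{i+\hf,\hf}-\phi_{i+\hf,-\hf}\big),\\
 &\frac{\nu}{h^2}\Big((5-2\gamma)u_{i,\hf}-u_{i-1,\hf}-u_{i+1,\hf}
   -u_{i,\frac32}-\gamma\big(v_{i+\hf,0}-v_{i-\hf,0}\big)\Big).\label{eq:rowu}
\end{align}
\end{subequations}
The block $A_d$ is symmetric positive definite, and $B$, the negative of the
discrete divergence, is surjective. The symmetric part of $A_s$ can be
indefinite \cite{CL}, so we first check that the system is always solvable.

\begin{lemma}\label{lem:nonsing}
The matrix $\K$ is nonsingular for all $n\ge2$ and all
$\nu,\kappa,\alpha_{\mathrm{BJ}}>0$.
\end{lemma}

\begin{proof}
Let $(\phi,-\bu,p)$ be a null vector. Then $B\bu=0$, and the first two block
rows give $\bu\tr A_s\bu+\phi\tr A_d\phi=0$. Set the normal velocity to zero
on the walls. Denote by $u_x,v_y$ the undivided differences at the cell
centres and by $u_y,v_x$ those at the interior vertices, and let $D$ be the
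sum of the squares of all of them. Two summations by parts give
\[
  I:=\sum_{i=1}^{n-1}u_{i,\hf}\big(v_{i+\hf,0}-v_{i-\hf,0}\big)
   =\sum_{\text{cells}}u_xv_y-\sum_{\text{vertices}}u_yv_x ,
\]
so $|I|\le D/2$. We now sum by parts in $\bu\tr A_s\bu$, and drop the
nonnegative wall terms and the term $2(1-\gamma)\sum_iu_{i,1/2}^2$. This gives
\[
  \frac{h^2}{\nu}\,\bu\tr A_s\bu\ \ge\ D-\gamma I
   +\sum_{i=0}^{n-1}\big(v_{i+\hf,0}-v_{i+\hf,1}\big)v_{i+\hf,0}.
\]
Since $B\bu=0$, the difference in the last sum equals
$u_{i+1,1/2}-u_{i,1/2}$, and the sum equals $-I$. The right-hand side is
therefore at least $(1-\gamma)D/2$. Hence $\bu=0$ and $\phi=0$, and then
$B\tr p=0$ gives $p=0$.
\end{proof}

\subsection{A class of grid systems}

We now isolate the properties of $\K$ that the algorithms use. Let $d\ge2$.
Grid functions are defined on $\Z^d$ and have $m$ components, so that an index
is a pair consisting of a position and a component. An operator is
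\emph{local} if its entries link only positions at a bounded distance and each
entry can be computed in $\Oh(1)$ operations. The shift $Z_k$ is
$(Z_kf)(x)=f(x+e_k)$.

An \emph{operation} is an addition, subtraction, multiplication, division or
zero test of real numbers, or the drawing of a random integer of size
$n^{\Oh(1)}$. The symbol $\Ot$ suppresses a power of the logarithm. We fix an
exponent $\omega\in(2,3)$ for matrix multiplication; one may take
$\omega=\log_27$ \cite{Strassen} or $\omega=2.372$ \cite{Alman}. Constants may
depend on $d$, $m$, $\omega$ and the bounds on stencil widths, degrees and
geometry introduced below. They never depend on $n$ or on the values of the
coefficients.

{\bf The difference operators.}
We fix commuting operators
\begin{equation}\label{eq:T}
  (T_kf)(x)=t_k^-(x_k)\,f(x-e_k)+t_k^+(x_k)\,f(x+e_k),\qquad k=1,\dots,d,
\end{equation}
with coefficients $t_k^\pm$ that vanish nowhere. For a tensor-product grid,
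continued arbitrarily outside the domain, let $\zeta_{k,j}$ be the coordinates
of the grid lines in direction $k$ for even $j$, and of the midpoints between
them for odd $j$. The \emph{MAC differences} are given by
$t_k^\pm(j)=\pm1/(\zeta_{k,j+1}-\zeta_{k,j-1})$. From now on $\nabla$ is the
column and $\dv$ the row with entries $T_1,\dots,T_d$, and
$\Delta=\sum_kT_k^2$. Cell centres are the positions with all coordinates odd.
Away from the walls and the interface, the MAC equations are rows of
\begin{equation}\label{eq:LSD}
  \Lc=\begin{bmatrix}-\kappa\Delta&0&0\\ 0&(\nu\Delta-\sigma)I_d&\nabla\\
      0&-\dv&\alpha\end{bmatrix}
\end{equation}
with $\alpha=0$. When $\sigma=0$ we also allow $\alpha>0$, in order to include
the regularization of \cite{CL}.

{\bf The bulk operator.}
Write $f_t$ for the restriction of $f$ to the hyperplane $x_d=t$. A scalar
local operator $P$ is a \emph{marching operator} if
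\begin{equation}\label{eq:P}
  (Pf)_t=\sum_{j=j_0}^{j_1}p_{t,j}(T_1,\dots,T_{d-1})\,f_{t+j},
\end{equation}
where the $p_{t,j}$ are given polynomials of bounded degree and each
$p_{t,j_1}$ is a nonzero constant. Let $\Fc$ be the space of functions whose
slices $f_t$ have finite support and vanish for all sufficiently negative $t$.
Equation \eqref{eq:P} determines $f_{t+j_1}$ from $(Pf)_t$ and the earlier
slices, so $P$ is a bijection of $\Fc$. A local operator $\Lc$ is a \emph{bulk
operator} if there are a local operator $\Lt$ and a marching operator $P$ with
\begin{equation}\label{eq:adj}
  \Lc\Lt=\Lt\Lc=P\,I_m .
\end{equation}
Then $\Lc$ is a bijection of $\Fc^m$, and $\Lc^{-1}=\Lt P^{-1}$.

\begin{lemma}\label{lem:bulk}
\begin{enumerate}
\item[(i)] For $\alpha,\sigma\ge0$ with $\alpha\sigma=0$, the operator
\eqref{eq:LSD} is a bulk operator with $P=\Delta(\Delta-\sigma/\nu)$, and the
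entries of $\Lt$ are polynomials in $T_1,\dots,T_d$.
\item[(ii)] Let $\Lc$ be a matrix of Laurent polynomials in $Z_1,\dots,Z_d$
whose determinant is not the zero polynomial. After a bounded shear of
$\Z^d$, it is a bulk operator with $T_k=Z_k+Z_k^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $a=\nu\Delta-\sigma$ and $g=\alpha a+\Delta$. The matrices
\[
 \begin{bmatrix}aI_d&\nabla\\-\dv&\alpha\end{bmatrix}
 \qquad\text{and}\qquad
 \begin{bmatrix}gI_d-\nabla\dv&-a\nabla\\ a\dv&a^2\end{bmatrix}
\]
have the product $ag\,I$ in either order. If $\alpha\sigma=0$, then
$ag=\nu(1+\alpha\nu)P$. The Darcy block divides $P$ as well. Finally, $P$ is
monic in $T_d$, so it has the form \eqref{eq:P}.

(ii) Choose bounded integers $w_k$ such that $x_d+\sum_{k<d}w_kx_k$ takes
distinct values at the exponents of $\det\Lc$, and use this expression as the
last coordinate. Then $\det\Lc$ has a single term of highest degree in $Z_d$.
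Let $P$ be the product of the $2^{d-1}$ Laurent polynomials obtained from
$\det\Lc$ by the substitutions $Z_k\mapsto Z_k^{\pm1}$, $k<d$. It is invariant
under each of these substitutions, so its coefficients with respect to $Z_d$
are polynomials in $T_1,\dots,T_{d-1}$. The leading one is a nonzero constant.
Take $\Lt=(P/\det\Lc)\adj\Lc$.
\end{proof}

{\bf The boundary rows.}
A \emph{grid system} is a nonsingular local matrix $\Ac$, together with a bulk
operator $\Lc$. The rows and columns of $\Ac$ are indexed by a set $U$ whose
positions lie in a cube of side $\Oh(n)$. A row of $\Ac$ is \emph{regular} if,
extended by zero, it equals the row of $\Lc$ with the same index. The
remaining rows form the set $U_{\rm irr}$. We put
\[
  \Sigma=U_{\rm irr}\cup\{i\notin U:\Lc_{ij}\ne0\text{ for some }j\in U\},
  \qquad
  \Sigma'=\{j\notin U:\Lc_{ij}\ne0\text{ for some }i\in\Sigma\}.
\]
These two sets and the irregular rows are part of the input. A set of diameter
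$\Oh(n)$ is \emph{thin} if, for every $1\le\ell\le n$, its positions can be
covered by $\Oh((n/\ell)^{d-1})$ cubes of side $\ell$. This property is
preserved by bounded shears and by passing to a bounded neighbourhood. The
grid system is called thin if $\Sigma$ is thin.

{\bf Rectilinear systems.}
Let $d=2$. A \emph{segment} in direction $k$ is a set of indices with a common
component and positions $x,x+2e_k,\dots,x+2\ell e_k$, where $\ell\ge0$. A
\emph{line operator} in direction $k$ has the form
\begin{equation}\label{eq:line}
  y\longmapsto\sum_{c=1}^m\ \sum_{|j|\le j_2}Z_{3-k}^{\,j}\,\pi_{c,j}(T_k)\,y_c ,
\end{equation}
where $y_c$ is the component $c$ of $y$, $j_2$ is bounded, and the $\pi_{c,j}$
are polynomials of bounded degree. A grid system is \emph{rectilinear} if
\begin{enumerate}
\item[(R1)] the entries of $\Lc$ and $\Lt$ are polynomials in $T_1,T_2$, and
$P=(\Delta-\lambda_1)(\Delta-\lambda_2)$ with given real
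$\lambda_1,\lambda_2$;
\item[(R2)] each of $U_{\rm irr}$, $\Sigma\setminus U$ and $\Sigma'$ is a
disjoint union of a bounded number of segments;
\item[(R3)] on each of these segments of $U_{\rm irr}$ that has more than one
element, the rows of $\Ac$, extended by zero, are those of a line operator in
the direction of the segment.
\end{enumerate}
A rectilinear system is thin.

\begin{example}\label{ex:model}
The model matrix $\K$ is a rectilinear grid system. It is nonsingular by
Lemma~\ref{lem:nonsing}, and (R1) holds with $\lambda_1=\lambda_2=0$ by
Lemma~\ref{lem:bulk}. Each of the four unknowns fills a rectangle in its own
parity class of $\Z^2$, and $\Lc$ couples these four families only to one
another. The sets in (R2) therefore run along the sides of the rectangles. In
\eqref{eq:rows} and in the wall rows, the tangential differences are powers of
$T_k$ and the other coefficients are constant along the side. For instance,
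\eqref{eq:rowu} is
\[
  -\nu T_1^2u+\nu h^{-2}(3-2\gamma-Z_2^2)\,u-\nu\gamma h^{-1}Z_2^{-1}T_1v .
\]
Treating the rows at the corners as segments with one element, we obtain (R3).

The same reasoning applies for $\sigma\ge0$, on any tensor-product grid, when
$\Omega_s$ and $\Omega_d$ are unions of a bounded number of grid rectangles,
provided that the matrix is nonsingular. The reason is that the elimination of
a ghost value brings in only the spacings normal to the side.
\end{example}

\begin{example}\label{ex:curved}
Suppose that the scheme is modified only within a bounded number of cells of
the boundary and the interface, in any local way that leaves the matrix
nonsingular. The system is then thin for fixed Lipschitz domains on uniform
grids with $h=1/n$. In the plane it is also thin on every $n\times n$
tensor-product grid, if the boundary and the interface consist of a bounded
number of monotone arcs. Indeed, such an arc meets $\Oh(n/\ell)$ of the blocks
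of $\ell\times\ell$ cells that tile the grid.
\end{example}

\section{Reduction to the boundary}
\label{sec:reduction}

\subsection{The capacitance system}

Consider a grid system $\Ac x=f$. Let $f_{\rm reg}$ be the part of $f$ on the
regular rows, extended by zero, and let $f_{\rm irr}$ be the part on
$U_{\rm irr}$. Write $E_\Sigma$ for extension by zero from $\Sigma$, and
define
\begin{equation}\label{eq:C}
  \Bc y=\begin{bmatrix}(\Ac\,y|_U)|_{U_{\rm irr}}\\ y|_{\Sigma'}\end{bmatrix},
  \qquad C=\Bc\Lc^{-1}E_\Sigma,\qquad
  g=\begin{bmatrix}f_{\rm irr}\\0\end{bmatrix}-\Bc\Lc^{-1}f_{\rm reg}.
\end{equation}
We call $C$ the capacitance matrix. It need not be square.

\begin{lemma}\label{lem:cap}
The matrix $C$ has full column rank, the system $Cw=g$ has a solution, and
\begin{equation}\label{eq:recover}
  x=\big(\Lc^{-1}(f_{\rm reg}+E_\Sigma w)\big)\big|_U .
\end{equation}
Computing $g$ from $f$, and $x$ from $f$ and $w$, takes $\Oh(n^d)$ operations.
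\end{lemma}

\begin{proof}
Let $\tilde x$ be the extension of $x$ by zero. The function $\Lc\tilde x$
equals $f$ on the regular rows and vanishes outside $U\cup\Sigma$. Thus
$\Lc\tilde x=f_{\rm reg}+E_\Sigma w$ with $w=(\Lc\tilde x)|_\Sigma$, which is
\eqref{eq:recover}. Since $\Bc\tilde x=(f_{\rm irr},0)$, we have $Cw=g$.

Suppose that $Cw=0$, and put $y=\Lc^{-1}E_\Sigma w$. The vector $\Ac\,y|_U$
vanishes on the regular rows because $\Lc y$ does, and on the others because
$\Bc y=0$. Hence $y=0$ on $U$, and also $y=0$ on $\Sigma'$. The rows of $\Lc$
indexed by $\Sigma$ involve only $U\cup\Sigma'$, so $w=(\Lc y)|_\Sigma=0$.

Both computations apply $P^{-1}$ to data in a cube of side $\Oh(n)$ and need
the result on such a cube. By \eqref{eq:P} this takes $\Oh(n)$ steps, on
slices with $\Oh(n^{d-1})$ nonzero entries.
\end{proof}

\subsection{Exact products with the capacitance matrix}

We call a matrix with $\Oh(b)$ rows and columns \emph{fast} if, in $\Ot(b)$
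operations, one can set up a linear straight-line program of length $\Ot(b)$
that multiplies it by a vector. The transpose of a fast matrix is fast, by the
transposition principle \cite[Thm.~13.20]{BCS}. We use two standard facts.
\begin{enumerate}
\item[(F1)] Dense polynomials in a bounded number of variables can be
multiplied in a nearly linear number of operations, and the same holds for the
Taylor shift $\pi(t)\mapsto\pi(t\pm1)$. Vandermonde matrices are fast, and so
are the inverses of nonsingular ones. Two $s\times s$ polynomial matrices of
degree $\Oh(q)$ can be multiplied in $\Ot(qs^\omega)$ operations. See
\cite{vzGG}.
\item[(F2)] Let $J$ be an unreduced tridiagonal matrix of order $\ell$, that
is, one with no zero next to the diagonal. Then the triangular matrix
$Q=[e_1,Je_1,\dots,J^{\ell-1}e_1]$ and its inverse are fast. Indeed, the
polynomials $\pi_i$ with $\pi_i(J)e_1=e_{i+1}$ satisfy a three-term recurrence
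with nonzero outer coefficients, and $Q^{\pm1}$ are the conversions between
this basis and the monomials. Both conversions cost $\Ot(\ell)$ operations
\cite{BSS}.
\end{enumerate}

\begin{lemma}\label{lem:poly}
Let $\pi$ be a polynomial of degree at most $c\ell$ in each variable, where
$c$ is a bounded integer, and let $y$ be supported in a cube of side $\ell$ in
$\Z^{d-1}$. Then $\pi(T_1,\dots,T_{d-1})y$ can be computed in
$\Ot(\ell^{d-1})$ operations, by a program that is linear in $y$.
\end{lemma}

\begin{proof}
Enlarge the cube by $c\ell$ on every side. No monomial of $\pi$ moves $y$ out
of the enlarged cube, so each $T_k$ may be replaced by its section $J_k$,
which is unreduced tridiagonal of order $(2c+1)\ell$. By applying the matrices
$Q_k^{-1}$ of (F2) in each direction, we find a polynomial $\chi$ with
$y=\chi(J_1,\dots,J_{d-1})(e_1\otimes\dots\otimes e_1)$. Its degree in each
variable is less than $(c+1)\ell$, so that of $\pi\chi$ is less than
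$(2c+1)\ell$. Applying the $Q_k$ to the coefficients of $\pi\chi$ gives the
result.
\end{proof}

The next lemma performs the marching without visiting the interior of the
domain.

\begin{lemma}\label{lem:march}
If $S\subset\Z^d$ is thin, then the submatrix of $P^{-1}$ with rows and
columns in $S$ is fast, with $b=n^{d-1}$. Consequently, the capacitance matrix
of a thin grid system is fast.
\end{lemma}

\begin{proof}
Collect a bounded number of consecutive slices of the solution in a vector
$y_t$. After adding the translate $S+j_1e_d$ to $S$ and moving the origin,
\eqref{eq:P} becomes
\[
  y_t=\Pi_t\,y_{t-1}+r_t\quad(0\le t<n_0),\qquad y_{-1}=0 .
\]
Here $n_0=\Oh(n)$ is a power of two, and $\Pi_t$ is a matrix of polynomials in
$T_1,\dots,T_{d-1}$ of degree at most $c=\Oh(1)$. The source $r_t$ is
supported in the slice $S_t$ of $S$, and $y_t$ is wanted on $S_t$.

Let $I=\{t_0,\dots,t_0+\ell-1\}$ be a dyadic interval, with earlier half $I_1$
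and later half $I_2$ if $\ell>1$. Put
$\Pi_I=\Pi_{t_0+\ell-1}\cdots\Pi_{t_0}$. This matrix has degree at most
$c\ell$, and $\Pi_I=\Pi_{I_2}\Pi_{I_1}$. By (F1), all the $\Pi_I$ are obtained
in $\Ot(n^{d-1})$ operations. Let $N_I\subset\Z^{d-1}$ be the set of points
within distance $c\ell$ of $\bigcup_{t\in I}S_t$ in the maximum norm.

Let $y_I^{\rm out}$ be the state at the last time of $I$ that is produced by
the sources in $I$ alone. It is supported in $N_I$, and we compute it from the
short intervals to the long ones by
\[
  y_{\{t\}}^{\rm out}=r_t,\qquad
  y_I^{\rm out}=\Pi_{I_2}\,y_{I_1}^{\rm out}+y_{I_2}^{\rm out}.
\]
Let $y_I^{\rm in}$ be the restriction of $y_{t_0-1}$ to $N_I$. It vanishes for
the longest interval, and we compute it from the long intervals to the short
ones by
\[
  y_{I_1}^{\rm in}=y_I^{\rm in}\big|_{N_{I_1}},\qquad
  y_{I_2}^{\rm in}=\big(\Pi_{I_1}\,y_I^{\rm in}+y_{I_1}^{\rm out}\big)
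  \big|_{N_{I_2}} .
\]
The second formula is exact because $\Pi_{I_1}$ has range at most $c\ell/2$,
and all points within that distance of $N_{I_2}$ belong to $N_I$. Finally,
$y_t=\Pi_t\,y_{\{t\}}^{\rm in}+r_t$ on $S_t$.

Let $k_I$ be the number of dyadic cubes of side $\ell$ in $\Z^{d-1}\times I$
that meet $S$. The set $N_I$ is covered by $\Oh(k_I)$ disjoint cubes of side
$\ell$. Applying Lemma~\ref{lem:poly} to each of them, we spend
$\Ot(k_I\ell^{d-1})$ operations on $I$. Since $S$ is thin, the $k_I$ of one
length $\ell$ sum to $\Oh((n/\ell)^{d-1})$. Each of the $\Oh(\log n)$ lengths
therefore costs $\Ot(n^{d-1})$.

For the last statement, note that $C=\Bc\Lt P^{-1}E_\Sigma$ and that $\Bc\Lt$
reads only a bounded neighbourhood of $\Sigma$.
\end{proof}

\begin{theorem}\label{thm:thin}
A thin grid system in $d\ge2$ dimensions can be solved exactly by a
deterministic algorithm in $\Ot(n^{2d-2})$ operations. If the number $N$ of
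unknowns is at least a constant times $n^d$, this is $\Ot(N)$ for $d=2$ and
$\Ot(N^{4/3})$ for $d=3$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cap}, $C\tr C$ is positive definite of order
$|\Sigma|=\Oh(n^{d-1})$. In exact arithmetic, the conjugate gradient method
solves $C\tr Cw=C\tr g$ in at most $|\Sigma|$ steps. Each step costs
$\Ot(n^{d-1})$ by Lemma~\ref{lem:march}. The remaining work is $\Oh(n^d)$, and
$d\le2d-2$.
\end{proof}

\begin{remark}
Neither ellipticity nor a bound on the condition number has been used. By
Lemma~\ref{lem:bulk}(ii), the theorem also applies on uniform grids to the
Oseen--Darcy equations with a constant wind at any Reynolds number, and to the
Helmholtz equation at any real frequency, whenever the system is real, thin
and nonsingular.
\end{remark}

\section{Displacement analysis}
\label{sec:disp}

In the plane, the preceding algorithm spends $\Ot(n^2)$ operations on a
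boundary system of order $\Oh(n)$. To reach linear cost we solve that system
in subquadratic time. Given square matrices $J_L$ and $J_R$, we write
\[
  \delta C=J_LC-CJ_R .
\]

\subsection{The structure of the capacitance matrix}

Consider a rectilinear system. To a segment $e$ we attach the operator
\[
  D_e=T_1^2\quad\text{if $e$ is horizontal},\qquad
  D_e=\lambda_1-T_2^2\quad\text{if $e$ is vertical},
\]
where a segment with one element counts as horizontal. By \eqref{eq:T}, the
section $J_e$ of $D_e$ on $e$ is an unreduced tridiagonal matrix. Let $J_L$ be
the direct sum of the $J_e$ over the segments of $U_{\rm irr}\cup\Sigma'$, and
$J_R$ the direct sum over the segments of $\Sigma$.

\begin{theorem}\label{thm:disp}
For a rectilinear grid system, with $\mu=\lambda_2-\lambda_1$,
\begin{equation}\label{eq:disp}
  \rank\big(\delta^3C-\mu^2\,\delta C\big)=\Oh(1).
\end{equation}
If $\mu=0$, then already $\delta^2C$ has bounded rank.
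\end{theorem}

\begin{proof}
The matrix $C$ consists of a bounded number of blocks, one for each row
segment $e$ and column segment $e'$, and $\delta$ acts on each block
separately. A block with one row needs no argument. By (R3) and \eqref{eq:C},
every other block has the form $\Lambda\Lc^{-1}E_{e'}$, where $\Lambda$ is a
line operator in the direction of $e$ followed by restriction to $e$.

Write $\equiv$ for equality up to a term of bounded rank. The line operator
\eqref{eq:line} commutes with $D_e$. Moreover, $D_e$ links $e$ to its
complement only at the two ends of $e$. Hence
\[
  J_e\Lambda\equiv\Lambda D_e,\qquad E_{e'}J_{e'}\equiv D_{e'}E_{e'} .
\]
It follows that $\delta(\Lambda WE_{e'})\equiv\Lambda(D_e-D_{e'})WE_{e'}$ for
every operator $W$ on $\Fc^m$ that commutes with $T_1$ and $T_2$. By (R1),
$\Lc^{-1}$ is such an operator. Since $\delta$ at most doubles the rank of an
error term, we can iterate. For every polynomial $\pi$ of bounded degree we
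obtain
\begin{equation}\label{eq:pi}
  \pi(\delta)\big(\Lambda\Lc^{-1}E_{e'}\big)
  \equiv\Lambda\,\pi(D_e-D_{e'})\,P^{-1}\Lt\,E_{e'} .
\end{equation}
Take $\pi(t)=t^3-\mu^2t$, or $\pi(t)=t^2$ if $\mu=0$. If $e$ and $e'$ are
parallel, then $D_e=D_{e'}$ and the right-hand side vanishes. If they are
perpendicular, then $D_e-D_{e'}=\pm(\Delta-\lambda_1)$, and $P$ divides
$\pi(D_e-D_{e'})$. The right-hand side of \eqref{eq:pi} is then a section of a
local operator between two perpendicular segments, so it has a bounded number
of nonzero entries.
\end{proof}

\begin{remark}
The simplest matrix with this kind of structure has the entries
$(x_i-y_j)^{-2}$, with distinct nodes, $J_L=\diag(x_i)$ and $J_R=\diag(y_j)$.
Its second displacement has rank one, but its first displacement is a Cauchy
matrix and has full rank. The usual algorithms for Cauchy-like matrices rely
on a first displacement of low rank, which is inherited by Schur complements,
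and so they do not apply.
\end{remark}

\subsection{A subquadratic algorithm}

We need two lemmas. The first is a variant of the argument in \cite{EGGSV},
with a projection that is adapted to a diagonal matrix $X$.

\begin{lemma}\label{lem:krylov}
Let $b=qs$. Let $A\in\R^{b\times b}$ have nonzero leading principal minors,
and let $X$ be diagonal with distinct entries. For a diagonal matrix $D$ and a
vector $v$ put
\[
  M=DA,\qquad V=[v,Xv,\dots,X^{s-1}v],\qquad
  \Vc=[V,MV,\dots,M^{q-1}V].
\]
Then $\det\Vc$ is a nonzero polynomial of degree at most $b^2$ in the entries
of $D$ and $v$.
\end{lemma}

\begin{proof}
Every column has degree at most $q$, which gives the bound on the degree. We
prove by induction on $q$ that the determinant is not identically zero. For
$q=1$, $\Vc$ is a Vandermonde matrix with rows scaled by $v$.

For $q>1$, partition $A$ into blocks $A_{ij}$ of sizes $b-s$ and $s$. By the
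induction hypothesis for $A_{11}$, there are a nonsingular $D'$ and a vector
$v'$ whose matrices $M'=D'A_{11}$, $V'$ and $\Vc'$ satisfy $\det\Vc'\ne0$.
Take $D=\diag(D',0)$ and $v=(v',\varepsilon,\dots,\varepsilon)$. Then
\[
  V=\begin{bmatrix}V'\\ \varepsilon V''\end{bmatrix},\qquad
  M^iV=\begin{bmatrix}(M')^{i-1}W_\varepsilon\\0\end{bmatrix}\quad(i\ge1),
  \qquad W_\varepsilon=M'V'+\varepsilon D'A_{12}V'',
\]
where $V''$ is a nonsingular Vandermonde matrix. Therefore
\[
  \det\Vc=\pm\,\varepsilon^s\det V''\cdot
  \det\big[W_\varepsilon,M'W_\varepsilon,\dots,(M')^{q-2}W_\varepsilon\big].
\]
At $\varepsilon=0$ the last factor is $\det M'\det\Vc'\ne0$. Hence
$\det\Vc\ne0$ for small $\varepsilon\ne0$.
\end{proof}

The matrix $\Vc$ has $b^2$ entries, so we cannot afford to form it. The second
lemma, which is the main step, computes the projected powers of $M$ without
doing so. We write $[X,M]=XM-MX$.

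\begin{lemma}\label{lem:moments}
Let $M\in\R^{b\times b}$ be fast and let $X$ be diagonal. Put $M_1=[X,M]$,
$M_2=[X,M_1]$ and $M_3=[X,M_2]$. Suppose that we are given $\mu\in\R$ and
matrices $Y,\widetilde Y$ with a bounded number of columns such that
$M_3-\mu^2M_1=Y\widetilde Y\tr$. Let $q\le s\le b$ and $u,v\in\R^b$. Then all
the numbers
\begin{equation}\label{eq:moments}
  u\tr X^aM^kX^cv,\qquad 0\le a,c<s,\quad 0\le k<2q,
\end{equation}
can be computed in $\Ot(q^2b+qs^\omega)$ operations.
\end{lemma}

\begin{proof}
All series below are formal. Let
\[
  f_1(t)=\frac{\sinh\mu t}{\mu},\qquad f_2(t)=\frac{\cosh\mu t-1}{\mu^2},
\]
with $f_1=t$ and $f_2=t^2/2$ if $\mu=0$, and define
\[
  M(t)=M+f_1(t)M_1+f_2(t)M_2,\qquad
  R(t)=(I-zM(t))^{-1}=\sum_{k\ge0}z^kM(t)^k .
\]
From $f_2'=f_1$ and $f_1'=1+\mu^2f_2$ we get
$[X,M(t)]-M'(t)=f_2(t)Y\widetilde Y\tr$. Since $[X,R]=zR\,[X,M(t)]\,R$ and
$\partial_tR=zRM'(t)R$, this gives
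\begin{equation}\label{eq:res}
  [X,R(t)]-\partial_tR(t)=zf_2(t)\,R(t)Y\widetilde Y\tr R(t).
\end{equation}
We introduce three series, suppressing their dependence on $z$:
\[
  \Psi_1(\xi,t)=f_2(t)\,u\tr e^{\xi X}R(t)Y,\qquad
  \Psi_2(\eta,t)=\widetilde Y\tr R(t)e^{\eta X}v,\qquad
  \Psi_3(\eta,t)=u\tr R(t)e^{\eta X}v .
\]
By \eqref{eq:res}, the derivative of
$u\tr e^{(\xi-\theta)X}R(\theta)e^{(\eta+\theta)X}v$ with respect to $\theta$
is $-z\Psi_1(\xi-\theta,\theta)\Psi_2(\eta+\theta,\theta)$. Integration from
$0$ to $\xi$ yields
\begin{equation}\label{eq:key}
  u\tr e^{\xi X}R(0)e^{\eta X}v=\Psi_3(\xi+\eta,\xi)
  +z\int_0^\xi\Psi_1(\xi-\theta,\theta)\,\Psi_2(\eta+\theta,\theta)\,d\theta .
\end{equation}
The number \eqref{eq:moments} is $a!\,c!$ times the coefficient of
$\xi^a\eta^cz^k$ on the left. We evaluate the right-hand side in three steps.
We work modulo $z^{2q}$ and discard the terms of total degree at least $2s$ in
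the other variables.

\emph{The three series.}
The matrix $M(t)$ is a combination, with fast coefficients, of $1,t,t^2$ if
$\mu=0$ and of $e^{-\mu t},1,e^{\mu t}$ otherwise. Thus $M(t)^kY$,
$\widetilde Y\tr M(t)^k$ and $u\tr M(t)^k$ are combinations of $2k+1$
functions $t^j$ or $e^{j\mu t}$. By recursion on $k$, all their coefficient
vectors for $k<2q$ are obtained from $\Oh(q^2)$ products with fast matrices.
For each such vector $y$, the numbers $u\tr X^ay$ or $y\tr X^av$ with $a<2s$
result from one product with a transposed Vandermonde matrix. So far the cost
is $\Ot(q^2b)$. For each $k$, passing from the $2k+1$ functions, multiplied by
$f_2$ in the case of $\Psi_1$, to $2s$ Taylor coefficients in $t$ is a product
of matrices of order $\Oh(s)$. This adds $\Oh(qs^\omega)$ operations.

\emph{The substitutions.}
Each of the three linear changes of variables in \eqref{eq:key} acts on a
homogeneous component as a Taylor shift by $\pm1$. There are $\Oh(s)$
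components for each power of $z$, so the cost is $\Ot(qs^2)$.

\emph{The integral.}
Write
\[
  \Psi_1(\xi-\theta,\theta)=\sum_{0\le i\le l}\mathsf p_{l,i}\,
  \xi^{l-i}\theta^i,\qquad
  \Psi_2(\eta+\theta,\theta)=\sum_{j,c\ge0}\mathsf r_{j,c}\,\theta^j\eta^c .
\]
Since $\int_0^\xi\xi^{l-i}\theta^{i+j}\,d\theta=\xi^{l+j+1}/(i+j+1)$, the
coefficient of $\xi^a\eta^c$ in the integral is
\[
  \sum_{j<a}\hat{\mathsf p}_{a-j-1,j}\,\mathsf r_{j,c},\qquad\text{where}\quad
  \hat{\mathsf p}_{l,j}=\sum_{i\le l}\frac{\mathsf p_{l,i}}{i+j+1}.
\]
For $a,c<s$ all the indices here are less than $s$, so no discarded term is
needed. For each column of $Y$, each of the two sums is a product of
$s\times s$ matrices with entries in $\R[z]/(z^{2q})$. By (F1) the cost is
$\Ot(qs^\omega)$.
\end{proof}

We also use the following result of Bostan, Jeannerod and Schost \cite{BJS}.
\begin{enumerate}
\item[(F3)] Let $Z$ be the lower shift matrix of order $b$, and let $H$ be
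nonsingular. If $H-ZHZ\tr$ is given as a product of two factors with inner
dimension $\Oh(s)$, then a randomized algorithm solves a system with matrix
$H$ in $\Ot(s^{\omega-1}b)$ operations, with probability at least $3/4$.
\end{enumerate}
This applies to a $q\times q$ block Hankel matrix with $s\times s$ blocks.
Permutations of the rows and columns turn it into an $s\times s$ array of
$q\times q$ Toeplitz blocks, and then $H-ZHZ\tr$ vanishes outside $s$ rows and
$s$ columns.

A \emph{Las Vegas} algorithm is a randomized algorithm whose output is always
correct. We put
\begin{equation}\label{eq:rho}
  \rho=\frac{3\omega-1}{\omega+1}<2 .
\end{equation}
Strassen's exponent gives $\rho<1.95$, and $\omega=2.372$ gives $\rho<1.82$.

\begin{theorem}\label{thm:struct}
Let $C$ be a fast real matrix of full column rank with $\Oh(b)$ rows. Let
$J_L$ and $J_R$ be direct sums of a bounded number of blocks, each of which is
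unreduced tridiagonal or diagonal with distinct entries. Suppose that
$\delta^3C-\mu^2\delta C$ has bounded rank for a given real $\mu$; this holds
with $\mu=0$ if $\delta^2C$ has bounded rank. Then a Las Vegas algorithm
solves any consistent system $Cw=g$ in an expected number of $\Ot(b^\rho)$
operations.
\end{theorem}

\begin{proof}
\emph{Reduction to a diagonal displacement operator.}
Let $J$ be one of the blocks. It has a Krylov matrix $Q$ such that $Q^{\pm1}$
are fast and $Q^{-1}JQ$ is a companion matrix. In the tridiagonal case this is
(F2), and in the diagonal case we start from the vector of ones and use (F1).
Let $X_J$ be any diagonal matrix with distinct entries, let $V_J$ be the
Vandermonde matrix on these entries, and put $F=V_JQ^{-1}$. The matrix
$V_J^{-1}X_JV_J$ is a companion matrix too, so $FJF^{-1}-X_J$ has rank at most
one.

We use the nodes $1,2,3,\dots$ consecutively for all the blocks of $J_L$ and
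$J_R$. This gives matrices $F_L,F_R$ that are fast together with their
inverses, and diagonal matrices $X_L,X_R$. A change of bounded rank in $J_L$
and $J_R$ changes $\delta^3C-\mu^2\delta C$ by a matrix of bounded rank.
Therefore $\widehat C=F_LCF_R^{-1}$ satisfies the hypotheses with $X_L,X_R$ in
place of $J_L,J_R$.

\emph{Reduction to a symmetric matrix.}
Let
\[
  A=\begin{bmatrix}I&\widehat C\\ \widehat C\tr&0\end{bmatrix},\qquad
  X=\begin{bmatrix}X_L&0\\0&X_R\end{bmatrix},\qquad
  \hat g=\begin{bmatrix}F_Lg\\0\end{bmatrix}.
\]
The Schur complement $-\widehat C\tr\widehat C$ is negative definite, so all
leading principal minors of $A$ are nonzero. The solution of $Ay=\hat g$ is
$y=(0,F_Rw)$. For $j\ge1$, the $j$-fold commutator of $X$ with $A$ has zero
diagonal blocks, and its off-diagonal blocks are $\delta^j\widehat C$ and
$(-1)^j(\delta^j\widehat C)\tr$. Hence $[X,[X,[X,A]]]-\mu^2[X,A]$ has rank at
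most some $r=\Oh(1)$.

Let $b$ now denote the order of $A$, and put
$s=\lceil b^{2/(\omega+1)}\rceil$ and $q=\lceil b/s\rceil$. Since $\omega<3$,
we have $q\le s$. By appending an identity block to $A$, further nodes to $X$
and zeros to $\hat g$, we may assume that $b=qs$.

\emph{The random choices.}
Draw the entries of $D$ and $v$ independently and uniformly from
$\{1,\dots,8b^2\}$, and define $M$, $V$ and $\Vc$ as in
Lemma~\ref{lem:krylov}. By that lemma and the Schwartz--Zippel lemma
\cite{Schwartz}, $\Vc$ is nonsingular with probability at least $7/8$.

Since $D$ commutes with $X$, the matrix $\Theta=M_3-\mu^2M_1$ has rank at most
$r$, and it is fast. Multiply it by $r$ random vectors with entries in
$\{1,\dots,8r\}$. By the same lemma, the products span the range of $\Theta$
with probability at least $7/8$. In that case we select a basis $Y$ among
them, and $\Theta=Y\widetilde Y\tr$ with
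$\widetilde Y\tr=(Y\tr Y)^{-1}Y\tr\Theta$. All this costs $\Ot(b)$.

\emph{The block Hankel system.}
Put $H=\Vc\tr A\Vc$, so that $A^{-1}=\Vc H^{-1}\Vc\tr$ when $\Vc$ is
nonsingular. Because $M\tr A=AM$, the $s\times s$ blocks of $H$ are
\[
  H_{ij}=V\tr AM^{i+j}V=(D^{-1}V)\tr M^{i+j+1}V,\qquad 0\le i,j<q .
\]
Thus $H$ is block Hankel, and its entries are among the numbers
\eqref{eq:moments} with $u=D^{-1}v$. Lemma~\ref{lem:moments} computes them in
$\Ot(q^2b+qs^\omega)$ operations. The vector $\Vc\tr\hat g$ needs $q$ products
with each of $M\tr$ and $V\tr$. The system with $H$ is solved by (F3) in
$\Ot(qs^\omega)$ operations. The final product with $\Vc$ needs $q$ products
with each of $M$ and $V$, by Horner's rule.

By the choice of $s$, both $q^2b$ and $qs^\omega$ are $\Oh(b^\rho)$. One
attempt succeeds with probability at least $1/2$, and we abandon it if it
exceeds its operation bound. We test $Ay=\hat g$ in $\Ot(b)$ operations and
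repeat until the test is passed.
\end{proof}

\section{The solver and its cost}
\label{sec:solver}

\subsection{The linear bound}

Algorithm~\ref{alg:solve} puts the pieces together. Only its first and last
steps touch the interior of the domain.

\begin{algorithm}[htbp]
\caption{Exact solution of a rectilinear grid system $\Ac x=f$}
\label{alg:solve}
\begin{algorithmic}[1]
\State March once through the grid to compute $\Lc^{-1}f_{\rm reg}$, and form
       $g$ from \eqref{eq:C}.
\State Set up the products with $C$ and $C\tr$ as in Lemma~\ref{lem:march}.
\State Solve $Cw=g$ by Theorem~\ref{thm:struct}, with $J_L$, $J_R$ and $\mu$
       from Theorem~\ref{thm:disp}.
\State March a second time and \Return
       $x=(\Lc^{-1}(f_{\rm reg}+E_\Sigma w))|_U$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\Ac x=f$ be a rectilinear grid system, and let $\rho<2$ be given by
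\eqref{eq:rho}.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:solve} is a Las Vegas algorithm that computes
$x$ exactly in an expected number of $\Oh(n^2)$ operations.
\item[(ii)] If $f$ vanishes on the regular rows, then the entries of $x$ on
any given thin set can be computed exactly from $f_{\rm irr}$ in an expected
number of $\Ot(n^\rho)$ operations.
\end{enumerate}
The constants do not depend on the values of the coefficients or on the grid
spacings.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cap} the output is correct, and steps 1 and 4 cost
$\Oh(n^2)$. The matrix $C$ has $\Oh(n)$ rows and full column rank. It is fast
by Lemma~\ref{lem:march}, and it satisfies \eqref{eq:disp}. Hence
Theorem~\ref{thm:struct} applies with $b=n$, and steps 2 and 3 have expected
cost $\Ot(n^\rho)=o(n^2)$. This proves (i).

In (ii) we have $g=(f_{\rm irr},0)$, so step 1 is not needed. Step 4 is
replaced by one application of Lemma~\ref{lem:march}, to a bounded
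neighbourhood of the union of $\Sigma$ and the given set.
\end{proof}

\begin{corollary}\label{cor:model}
Consider the model problem with any $n\ge2$ and any
$\nu,\kappa,\alpha_{\mathrm{BJ}}>0$. The following hold for Las Vegas
algorithms, with absolute constants.
\begin{enumerate}
\item[(i)] A system with the matrix $\K$ can be solved exactly in an expected
number of $\Oh(N)$ operations.
\item[(ii)] If $\mathbf f^s=0$ and $f^d=0$, the discrete solution along
$\Gamma$, or along any bounded number of grid lines, can be computed exactly
from the Dirichlet data in an expected number of $\Oh(N^{0.91})$ operations.
\item[(iii)] The bound in (i) also holds for each of $\Sc_1$, $\Sc_2$ and
$\Sc_1+\alpha^{-1}B\tr B$ with $\alpha>0$, whenever that matrix is defined and
nonsingular.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Example~\ref{ex:model} and
Theorem~\ref{thm:main} with $\omega=2.372$, because the Dirichlet data enter
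only the irregular rows.

For (iii), $\Sc_2^{-1}$ is the $(3,3)$ block of $\K^{-1}$. Replace the zero
$(3,3)$ block of $\K$ by $\alpha I$, and eliminate the first and third
unknowns. The Schur complement is $-(\Sc_1+\alpha^{-1}B\tr B)$. If it is
nonsingular, then so is the modified matrix, which is rectilinear by
Lemma~\ref{lem:bulk}(i) and Example~\ref{ex:model}. In the same way, $-\Sc_1$
is the Schur complement of $A_d$ in the leading $2\times2$ block of $\K$. That
block is rectilinear with $\Lc=\diag(-\kappa\Delta,\nu\Delta I_2)$ and
$P=\Delta^2$.
\end{proof}

\begin{remark}
Condition (R1) is not particular to the Stokes--Darcy problem. It holds for
the Stokes equations alone, for the thirteen-point plate operator
$\Delta^2-k^4$, and for the Helmholtz equation in two media with real wave
numbers. Theorem~\ref{thm:main} applies to each of these whenever the matrix
is nonsingular and the boundary rows satisfy (R2) and (R3). The clamped plate
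on a square, the problem of \cite{BD,Bjorstad}, is an example.
\end{remark}

\subsection{Limits of the result}

\begin{remark}\label{rem:stability}
The bounds count exact operations. For the five-point Laplacian on a uniform
grid, marching can amplify an error by a factor of up to $3+2\sqrt2$ per grid
line. The monomial and Krylov bases of Section~\ref{sec:disp} are badly
conditioned too, and the finite termination used in Theorem~\ref{thm:thin} is
lost under rounding. In addition, \eqref{eq:rho} would give $\rho=2$ for
classical matrix multiplication, so the logarithms disappear only through a
fast matrix product. In double precision the algorithms are no substitute for
the preconditioned iterations of \cite{GH,CL}.
\end{remark}

\begin{remark}
Some structure in the interior rows is needed, unless dense linear systems can
be solved in nearly quadratic time. Let $Wy=g$ be a nonsingular dense system
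of order $n$, and place two unknowns $y_{ij}$ and $t_{ij}$ at each point of an
$n\times n$ grid. Off the diagonal, impose $y_{ij}=y_{i-1,j}$ for $i>j$ and
$y_{ij}=y_{i+1,j}$ for $i<j$. Impose also $t_{ij}=W_{ij}y_{ij}+t_{i,j-1}$ for
$j<i$ and $t_{ij}=W_{ij}y_{ij}+t_{i,j+1}$ for $j>i$, where
$t_{i,0}=t_{i,n+1}=0$. On the diagonal, impose
$t_{ii}=W_{ii}y_{ii}+t_{i,i-1}+t_{i,i+1}$ and $t_{ii}=g_i$. This local system
is equivalent to $Wy=g$. A bound $\Ot(n^2)$ for all nonsingular local systems
would therefore give the same bound for all dense systems of order $n$.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusions}

In exact arithmetic, and with randomization, the MAC Stokes--Darcy system on
two squares costs only a constant factor more to solve than to write down. The
no-slip walls destroy separation of variables, but they leave a displacement
structure of second order in the capacitance matrix. That structure is enough
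to make the boundary problem asymptotically cheaper than one sweep over the
grid. The argument covers nonsingular rectilinear systems on arbitrary
tensor-product grids, including implicit time steps for the fluid. For thin
systems, fast marching alone gives the exponents $1$ and $4/3$ in two and
three dimensions, up to logarithms and without randomization.

The main open question is whether the structure of Theorem~\ref{thm:disp} can
be exploited by a backward stable algorithm of comparable cost. We also do not
know whether the linear bound can be achieved deterministically, whether it
holds for curved interfaces, or whether the exponent $4/3$ can be lowered for
a box in three dimensions.

\end{document}
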